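# Online Influence Maximization under Dynamic Corruptions: An Exponential Law in the Number of Corrupted Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization in the independent cascade model, with edge-level feedback and $d$-dimensional linear edge features. At most $k$ hidden users are corrupted. In every round they may lower the probabilities of their out-edges, in concert and without any budget. We give an algorithm whose regret against the best fixed set of $K$ seeds in the corrupted network is $\tilde O\big(Bd^3 6^k\sqrt{\binom{d+k}{k}(d+K)T}\big)$, where $B$ is the largest possible cascade size. Apart from $B$, the network enters only through a logarithm. The exponential growth is necessary: for one seed, $k\ge9$ and long horizons, the minimax regret is $(2+d/k)^{\Theta(k)}B\sqrt T$ up to a logarithmic factor. If the corrupted users are known, they may also raise probabilities, and we bound the regret in terms of their position. All results concern unscaled regret, and the algorithm is not computationally efficient.

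## I. Introduction

Influence maximization (IM) asks for a few seed users whose activation spreads as far as possible through a social network [2]. In online influence maximization (OIM), the activation probabilities are learned from repeated campaigns. Linear edge features let what is learned about one user carry over to the others [3]. They also let one dishonest user distort the estimates for the whole network.

Cheng, Nourani-Koliji and Maghsudi [1] introduced OIM with corrupted users. Their algorithm needs a bound $C$ on the total corruption of each user, and its regret against the uncorrupted optimum grows linearly in $C$. They close with two directions: guarantees that depend on where the corrupted users are, and learners that compete with dynamic corruption. This paper addresses both.

Consider a few influencers who promote a product on some days and quietly drop it on others. They can do so indefinitely, and they can coordinate. Their behavior changes the real reach of each campaign, so it cannot be treated as measurement error. The advertiser would like to do as well as the best seed set against what these users actually did.

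One could treat every edge as adversarial, but this discards the features. The regret, as a fraction of the largest cascade, is then polynomial in the number $n$ of users [6]. Avoiding this raises three difficulties.

- The corrupted users decide which parts of the network are observed.
- Each of them can look honest while their joint behavior does not.
- A user with unusual features can hide its corruption behind a wrong value of the shared parameter.

Our contributions are as follows.

- **An upper bound without a budget.** Suppose at most $k$ hidden users can lower their probabilities. We obtain $\tilde O(\sqrt T)$ regret against the best fixed seed set, on every directed graph. The bound is linear in the largest cascade size and otherwise logarithmic in $n$ (Theorem 1). Without the sign restriction, no such bound exists (Remark 5).
- **An exponential lower bound.** For one seed, $k\ge9$ and long horizons, the coefficient $(2+d/k)^{\Theta(k)}$ is necessary. For fixed $k\ge2$, the coefficient is $d^{k/2+O(1)}$ (Theorem 3).
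- **Dependence on position.** For known corrupted users with arbitrary behavior, the exponential factor can be replaced by the square root of their number of *fronts* (Theorem 2). In the hidden setting, we also bound the regret of [1], charging each user its exposure times its downstream reach (Corollary 1).

Section II reviews related work, and Section III defines the problem. Section IV gives the algorithm, Section V its guarantees, and Section VI the hard instances. Section VII concludes. The proofs are in the appendix.

## II. Related Work

### A. IM Related Work

Kempe et al. [2] formulated IM as a discrete optimization problem. Stochastic OIM is a combinatorial bandit with probabilistically triggered arms [4]. Linear features are treated in [3] and, with variance adaptation, in [5]. These works assume fixed probabilities.

Khim et al. [6] let an adversary choose all live edges. For one seed on complete directed graphs, the minimax regret is $\Theta(\sqrt{nT})$, measured in fractions of the network. For several seeds they bound the $(1-1/e)$-scaled regret. Bao et al. [7] study non-stationary networks with a greedy benchmark. Neither work uses features or limits the number of adversarial users.

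### B. Bandits with Corruption Related Work

Budgeted corruption was introduced in [8]. Sharp results for linear bandits appear in [9], [10], and [11] studies the detection of corrupted users. Their corruption terms grow with the budget, as does the term $BE^*E^cCd\log(nT)$ in [1], where $E^*$ and $E^c$ count edges. Byzantine agents in collaborative linear bandits [12] have no budget, but they corrupt only reports and leave the rewards unchanged. Ghosh et al. [13] showed that sparse deviations can destroy the benefit of a linear model.

Chen, Han and Wang [14] showed that correlations make adversarial combinatorial bandits with nonlinear rewards hard. Our lower bound uses their idea of a perturbation that is invisible on every proper subset.

Our algorithm follows exploration by optimization [15], [16] and the algorithmic information ratio [17], in the form developed for hybrid environments by Liu, Wei and Zimmert [18]. These frameworks reduce regret to a one-round inequality, in the spirit of [19]. Our main technical contribution is that inequality for corrupted cascades (Lemma 1).

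## III. Problem Setup

### A. Notation

We write TV for total variation distance and $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for squared Hellinger distance. We write $h(a,b)$ for $H(\mathrm{Ber}(a),\mathrm{Ber}(b))$. We use $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and
$$\sqrt{\mathbb E_\mu Z}\le\sqrt{\mathbb E_\nu Z}+H(\mu,\nu)\qquad\text{for }0\le Z\le1.\tag{1}$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

### B. Influence Maximization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known directed graph with $n$ users and $m\le n^2$ edges. The edges *of* a user are its out-edges. Given $P\in[0,1]^{\mathcal E}$, each edge $e$ is live independently with probability $P(e)$. A set $S$ activates all users reachable from it along live edges, and $f_P(S)$ is their expected number.

The family $\mathcal S$ of seed sets consists of the nonempty sets of at most $K$ users. Let $B$ be the largest number of users reachable in $\mathcal G$ from a seed set. After seeding $S$, the learner observes the state of every edge of every activated user. We call this observation $o$ and its law $P_S$.

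### C. Online Influence Maximization under Dynamic Corruption

Each edge has a known feature $x_e\in\mathbb R^d$. Without loss of generality, the features span $\mathbb R^d$. The unknown parameter $\theta$ belongs to
$$\Theta=\{\theta:\ p_\theta(e):=x_e^\top\theta\in[0,1]\text{ for all }e\}.$$

The parameter and a set $U$ of corrupted users are fixed in advance. In round $t$, an adversary chooses $P_t$ as a function of the past, while the learner chooses $S_t\in\mathcal S$. The edges of users outside $U$ always have $P_t(e)=p_\theta(e)$. We consider two settings.

**Assumption H (hidden users).** The learner knows only that $|U|\le k$, where $k\ge1$. On the edges of $U$, the adversary may choose any $P_t(e)\in[0,p_\theta(e)]$.

**Assumption W (watch list).** The set $U$ is a known set $W$. On the edges of $W$, the adversary may choose any $P_t(e)\in[0,1]$.

The regret is
$$\mathrm{Reg}(T)=\max_{S\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big[f_{P_t}(S)-f_{P_t}(S_t)\big].$$
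For a fixed sequence $P_1,\dots,P_T$, the benchmark is the best seed set in hindsight.

**Remark 1.** In [1], a corrupted user $u$ shifts all its probabilities by a common amount $c_{u,t}$, with $\sum_t|c_{u,t}|\le C$. Assumption H includes nonpositive shifts by $k$ users, and Assumption W includes all shifts by known users. Neither limits the total corruption.

## IV. A Hypothesis Weighted Bandit Solution

Choose $\Theta_0\subseteq\Theta$ so that every $\theta\in\Theta$ has some $\theta_0\in\Theta_0$ with $\max_e|p_\theta(e)-p_{\theta_0}(e)|\le1/(mT^2)$. A volume argument gives $|\Theta_0|\le(3mT^2)^d$.

A *hypothesis* $\phi=(\theta,U,S_\phi)$ consists of a parameter in $\Theta_0$, an allowed corrupted set and a comparator in $\mathcal S$. Let $\Phi$ be the set of hypotheses. Let $\mathcal P_\phi$ be the box of vectors $P$ allowed under $(\theta,U)$.

The algorithm keeps a distribution $w$ on $\Phi$. Each round it chooses a distribution $\pi$ on $\mathcal S$ and an update rule $\kappa(\cdot\mid S,o)$, which is a distribution on $\Phi$. Both are strictly positive, and they are chosen to minimize
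$$J_w(\pi,\kappa)=\max_{\phi\in\Phi,\ P\in\mathcal P_\phi}\Big\{f_P(S_\phi)-\mathbb E_{S\sim\pi}f_P(S)-\frac1\eta\,\mathbb E_{S\sim\pi,\,o\sim P_S}\log\frac{\kappa(\phi\mid S,o)}{w(\phi)}\Big\}.$$
Thus any regret incurred under a hypothesis must be offset by a gain in its weight.

**Algorithm 1 (HW-IM).**

1. Input: $\mathcal G$, the features, $K$, $T$, either $k$ or $W$, and $\eta>0$.
2. Let $w_1$ be uniform on $\Phi$.
3. For $t=1,\dots,T$:
   - choose $(\pi_t,\kappa_t)$ within $1/(2\eta T)$ of $\inf J_{w_t}$;
   - draw $S_t\sim\pi_t$ and observe $o_t$;
   - set $w_{t+1}=\kappa_t(\cdot\mid S_t,o_t)$.

**Remark 2.** Each round solves a finite convex program of exponential size. Since exact IM is NP-hard [2], we study only the statistical problem.

## V. Theoretical Analysis

We first describe how a set of users is positioned in the network.

**Definition 1 (fronts).** Let $L\subseteq\mathcal V$ be a *list*, and let $y$ give the states of the edges of users outside $L$. The *front* $\mathrm{fr}(S,y)$ is the set of users in $L$ that are the first user of $L$ on some live path from $S$. It includes $S\cap L$. Let $N_L$ be the number of nonempty sets that equal $\mathrm{fr}(S,y)$ for some $S\in\mathcal S$ and some $y$.

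**Definition 2 (scenarios).** A *scenario* is the law of the edge states obtained by drawing a random vector $P$ and then drawing edges independently according to $P$. It has *type* $(\theta,U)$ if $P$ is always allowed under $(\theta,U)$. It is *admissible* if it has some type permitted by the assumption in force. For a scenario $Q$, we define $f_Q(S)$ and $Q_S$ as before.

The following lemma is the main step. It says that if a seed set is much better under $Q$ than under $R$, then typical seed sets can distinguish $Q$ from $R$.

**Lemma 1.** Fix an admissible scenario $R$ and a distribution $\pi$ on $\mathcal S$. There is $\Lambda:\mathcal S\to[0,\infty)$ with $\mathbb E_\pi\Lambda^2\le\Gamma$ such that, for every admissible $Q$ and every $S$ with $\pi(S)>0$,
$$f_Q(S)-f_R(S)\le B\,\Lambda(S)\sqrt{\mathbb E_{S'\sim\pi}H^2(Q_{S'},R_{S'})+1/T}.$$
Under Assumption H, $\Gamma=O\big(k^5 32^kd^6\binom{d+k}{k}\log(2T)\big)$. Under Assumption W, $\Gamma=O\big((d^2+N_W)\log(2T)\big)$.

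*Proof.* See Appendix B.

We run HW-IM with $\eta=\sqrt{(1+\log|\Phi|)/(B^2\Gamma T)}$.

**Theorem 1.** Under Assumption H, for every graph and every adaptive adversary,
$$\mathrm{Reg}(T)=O\Big(B\,d^3\,6^k\sqrt{\tbinom{d+k}{k}(d+K)\,T}\ \log(2nT)\Big).$$

**Theorem 2.** Under Assumption W, for every graph and every adaptive adversary,
$$\mathrm{Reg}(T)=O\Big(B\sqrt{(d^2+N_W)(d+K)\,T}\ \log(2nT)\Big).$$

*Proof.* See Appendix C.

**Remark 3.** If all fronts have at most $s$ users, then $N_W\le\sum_{j=1}^s\binom{|W|}{j}$. The regret is then polynomial in $|W|$ for fixed $s$, however the watched users are connected further downstream.

Theorem 1 also bounds the regret considered in [1]. Let $S^*$ maximize $f_{p_\theta}$, and let $q_u$ be the probability that $S^*$ activates $u$ under $p_\theta$. Define
$$\tau_u=q_u\sum_{(u,v)\in\mathcal E}f_{p_\theta}(\{v\}),\qquad C_u=\sum_{t=1}^T\max_{e\text{ of }u}\big(p_\theta(e)-P_t(e)\big).$$

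**Corollary 1.** Under Assumption H,
$$Tf_{p_\theta}(S^*)-\mathbb E\sum_tf_{p_\theta}(S_t)\le\mathrm{Reg}(T)+\sum_{u\in U}\tau_u\,\mathbb E C_u.$$

*Proof.* See Appendix D.

**Remark 4.** The algorithm knows neither $C_u$ nor $\tau_u$. The price $\tau_u$ has no factor $d$, and it vanishes if the optimal seeds cannot reach $u$. The bound of [1] is not subsumed, since it allows any number of corrupted users and shifts of both signs.

## VI. Hard Instances

### A. Toy Example

Two relays lead to the same audience, and each forwards the message half of the time. If they act in unison, a seed connected to both reaches the audience half of the time. If they take complementary turns, it always does. A seed connected to only one of them cannot tell these cases apart.

### B. Parity Networks

Fix $2\le s<\ell$ and $b\ge s+1$. The *parity network* has $\ell$ relays, each with one edge to a common hub. The hub has $b-1$ followers. For every $s$-set $A$ of relays, a candidate $v_A$ has edges to the relays in $A$ and to $b$ private followers. With $K=1$, we have $B=1+s+2b\le3b$.

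**Theorem 3.** Let $K=1$. Consider the parity network in either of the following cases:

1. Assumption H holds, $\ell=d-1$ and $s\le k$.
2. All $\ell=k$ relays are corrupted and can only lower probabilities, $d=1$, and the learner knows $\theta$ and $U$.

There are features such that every learner has, for some allowed $\theta$, $U$ and fixed sequence $P_1,\dots,P_T$,
$$\mathrm{Reg}(T)\ge\frac{B}{48}\,2^{-s}\min\Big\{T,\sqrt{\tbinom{\ell}{s}T}\Big\}.$$
The corruptions are common shifts, as in [1].

*Proof.* See Appendix E.

We draw four conclusions. In the first three, $K=1$ and $T\ge(d+k)^k$, and the worst case is taken over features of dimension at most $d$.

- **Fixed $k\ge2$.** Case 1 with $s=k$ gives regret of order $Bd^{k/2}\sqrt T$ as $d$ grows. Theorem 1 gives $Bd^{k/2+7/2}\sqrt T\log(2nT)$. Each further hidden user therefore costs a factor $\sqrt d$.
- **General $k\ge9$.** The largest term of $\sum_s\binom ks4^{-s}=(5/4)^k$ occurs at $s=\lfloor(k+1)/5\rfloor\ge2$. So case 2 gives a coefficient of order $(5/4)^{k/2}/\sqrt k$. If $d-1\ge16k$, case 1 gives $4^{-k}\binom{d-1}{k}\ge((d-1)/k)^{k/2}$. Combined with Theorem 1, the minimax regret is $(2+d/k)^{\Theta(k)}B\sqrt T$, up to constants and the factor $\log(2nT)$.
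- **Position.** In case 2 with fixed $s$, the number of fronts is $\Theta(k^s)$. Theorem 2 is then tight up to the logarithm and a constant depending on $s$.
- **No polynomial guarantee.** For no $\delta>0$ is regret $\mathrm{poly}(k,d,B,\log n)\,T^{1-\delta}$ attainable. To see this, take case 2 with a large fixed $s$, $b=s+1$ and $T=\binom ks$, and let $k$ grow.

The variation over time is essential in case 2. With constant corruptions, the network has only $k$ unknown probabilities, and [4] gives regret $\mathrm{poly}(k)B\sqrt{T\log T}$.

**Remark 5.** Hidden users cannot be allowed to raise probabilities. Take $M\ge2$ disjoint candidates. Each has $b$ private followers and an edge of probability $1/2$ to its own hub, which has $b-1$ followers. Let one hidden candidate raise this probability to $(1+\epsilon)/2$. The calculation in Appendix E, with gap $b\epsilon/2$, gives regret $\Omega(B\min\{T,\sqrt{MT}\})$. Here $M=n/B$ and $d=k=1$. This is the sparse-deviation obstacle of [13].

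## VII. Conclusion and Discussion

A learner can compete with a few hidden users who suppress influence without any budget, at a cost nearly independent of the network size. The worst-case cost is exponential in their number. When they are known, it is controlled by their fronts.

Three questions remain. We have not found the exact base of the exponential. Our lower bound concerns unscaled regret and does not decide whether a constant fraction of the optimum can be earned at a cost polynomial in $k$. It is also open whether comparable bounds can be reached efficiently with an approximation oracle.

## Appendix

### A. Auxiliary Lemmas

Part (b) of the first lemma is a truncated form of the known subadditivity of Hellinger distance [20]. We include a proof.

**Lemma 2.** Fix $S$, scenarios $Q,R$ and numbers $c_e\ge0$. Put $X=\min\{1,\sum_{e\text{ observed}}c_e\}$.

(a) Suppose every edge with $c_e>0$ is independent of all other edges under both scenarios. Suppose its two probabilities $a_e,b_e$ satisfy $c_e\le h^2(a_e,b_e)$. Then $\mathbb E_{R_S}X\le3H^2(Q_S,R_S)$.

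(b) Suppose $Q,R$ are generated by jointly distributed vectors $P,P'$ with $h^2(P(e),P'(e))\le c_e$ for all $e$. Then $H(Q_S,R_S)\le9\sqrt{\mathbb E_{R_S}X}$.

*Proof.* We drop the subscript $S$ and reveal the cascade one edge at a time by a fixed rule. For Bernoulli laws at distance $h$, the geometric means of the two outcome probabilities sum to $\rho=1-h^2/2$.

(a) At each step, take the geometric means of the two conditional laws. If $c_e>0$, divide them by $\rho_e$. The resulting weights sum to at most one, so
$$\sum_{o:\,Q(o)R(o)>0}\sqrt{Q(o)R(o)}\prod\rho_e^{-1}\le1,$$
where the product is over observed edges with $c_e>0$. This product is at least $1+X/2$. Since $1-\sum\sqrt{QR}=H^2/2$, we get $\sum\sqrt{QR}\,X\le H^2$. Now use $R\le2\sqrt{QR}+(\sqrt Q-\sqrt R)^2$.

(b) By joint convexity of $H^2$, we may assume that $P,P'$ are deterministic. Let $Q'$ follow $Q$ until the first edge that would take the running sum of $c_e$ above one. From that edge on, let it follow $R$. Put $a=\sqrt{\mathbb E_RX}$ and $H'=H(Q',R)$.

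Normalizing as in (a) gives $\sum\sqrt{Q'R}\prod\rho_e^{-1}=1$, with the product over edges before the switch. This product is at most $1/(1-X/2)\le1+X$. By Cauchy–Schwarz and (1),
$$H'^2/2\le\sum\sqrt{Q'R}\,X\le(a+H')a.$$
Hence $H'\le3a$.

The laws $Q$ and $Q'$ agree on outcomes without a switch, and $X=1$ on the others. Therefore $H^2(Q,Q')\le2\mathbb E_{Q'}X\le32a^2$. The triangle inequality finishes the proof. ∎

For the next two lemmas, fix a list $L$. Write the edge states as $(y,z)$, where $z$ covers the edges of $L$ and $y$ covers the *off-list* edges. The *trace* of a cascade is the set of activated users of $L$, together with the states of their edges.

**Lemma 3 (factorization through fronts).** Let $Q=\mu\otimes\nu$ and $R=\mu\otimes\nu'$, where $\mu$ is a product law for $y$. For $S\subseteq\mathcal V$, let $D(S)$ denote $\mathrm{TV}(Q_S,R_S)$ throughout, or $H^2(Q_S,R_S)$ throughout. Put $a_S(F)=\mu(\mathrm{fr}(S,y)=F)$. Then $D(S)$ equals the corresponding divergence between the laws of the trace, and
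$$\max_F\ a_S(F)D(F)\ \le\ D(S)\ \le\ \sum_Fa_S(F)D(F).$$

*Proof.* The probability of an observation is a $\mu$-factor times the probability that $z$ agrees with its trace. The same holds for a pair $(y,\text{trace})$. So the likelihood ratio depends only on the trace, and all three forms of observation give the same divergence. In particular $D(S)=\mathbb E_\mu D(S,y)$, where $D(S,y)$ is the divergence between the traces for fixed $y$.

Enlarging $S$ or $y$ gives a trace from which the original trace can be computed. By data processing, $D(S,y)$ is nondecreasing in both arguments. Also, $S$ and $\mathrm{fr}(S,y)$ produce the same trace.

Harris's inequality [21] says that nondecreasing functions of independent bits are nonnegatively correlated. The event $F\subseteq\mathrm{fr}(S,y)$ is increasing in $y$, so
$$D(S)\ge\mathbb E\big[\mathbf 1\{F\subseteq\mathrm{fr}(S,y)\}D(F,y)\big]\ge a_S(F)D(F).$$

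For the upper bound, explore from $S$ without revealing edges of $L$. This finds a set $Y$ of off-list users and the front $F$. Live edges of $Y$ lead only into $Y\cup F$, so deleting them does not change the trace from $F$. Given the exploration, the remaining off-list edges keep their product law. By monotonicity, the conditional mean of $D(S,y)=D(F,y)$ is at most $D(F)$. ∎

Suppression by off-list users could conceal what the listed users do. The next lemma shows that such suppression is itself visible.

**Lemma 4.** Let $\mu$ be the product law with probabilities $p$ on the off-list edges. Let $\tilde Q$ be generated by a random $P$ with $P\le p$ on these edges. Let $Q=\mu\otimes\nu$ be obtained from $\tilde Q$ by raising them to $p$, and let $R=\mu\otimes\nu'$. Then
$$\mathrm{TV}(Q_S,R_S)\le(|L|+1)^2\,\mathrm{TV}(\tilde Q_S,R_S).$$

*Proof.* Reveal the cascade in at most $|L|+1$ stages. The first stage begins by activating $S$. Each later stage begins by revealing the edges of one activated, unprocessed user of $L$, chosen by a fixed rule. Every stage ends with a *spreading phase*, which reveals the edges of activated off-list users until none remain.

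Let $n_j$ count the users of $L$ activated in the $j$th spreading phase. Let $\bar n_j$ be the expected count, given the state at the start of that phase, if the unrevealed off-list edges had law $\mu$. The statistic $Z=\sum_j(\bar n_j-n_j)$ is a function of the observation. It lies in $[-|L|,|L|(|L|+1)]$ and has mean zero under $R$. Thus
$$\mathbb E_{\tilde Q}Z\le|L|(|L|+2)\,\mathrm{TV}(\tilde Q_S,R_S).\tag{2}$$

Couple $\tilde Q$ and $Q$ using one uniform variable per edge. They then have the same $z$, and their off-list states satisfy $\tilde y\le y$. Run the cascade of $\tilde Q$. Rerun each spreading phase from its actual starting state, reading the unrevealed edges from $y$, and let $n_j^+\ge n_j$ be the resulting count. The unrevealed uniforms are independent of the past, so $\mathbb E\sum_jn_j^+=\mathbb E\sum_j\bar n_j$. Hence
$$\Pr(n_j^+>n_j\text{ for some }j)\le\mathbb E_{\tilde Q}Z.$$

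Suppose $n_j^+=n_j$ for all $j$. Consider the set of users activated in the actual cascade or in any rerun. Each of its off-list members has had its edges read from $y$ in some rerun. Each of its listed members belongs to the actual cascade. The set is therefore closed under the live edges of $(y,z)$, and the two traces coincide.

So the trace laws under $Q$ and $\tilde Q$ differ by at most the right side of (2). Lemma 3 and the triangle inequality give the claim. ∎

The last lemma limits the number of ways in which corrupted users can exploit the features. The count is in the spirit of Bollobás's set-pairs inequality [22].

**Lemma 5.** Suppose each user owns finitely many vectors in $\mathbb R^d$. There is a family $\mathcal L$ of at most $\binom{2d+k}{k}$ sets with the following property. For every $U$ with $|U|\le k$, some $L'\in\mathcal L$ is contained in $U$ and satisfies, for all $\xi$,
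$$|v^\top\xi|\le1\text{ for all }v\text{ owned outside }U\ \Longrightarrow\ |v^\top\xi|\le2d\text{ for all }v\text{ owned outside }L'.$$

*Proof.* Start with $L'=\emptyset$, and call a vector *available* if its owner is outside $L'$. Repeatedly propose an available vector and ask whether its owner is in $U$. If so, add the owner to $L'$. Otherwise *accept* the vector. Ties are broken by a fixed order.

In phase one, propose the available vector farthest from the span of those accepted. Stop when this span contains every available vector. Let its dimension be $r$. If $r=0$, the procedure ends and the implication is trivial.

Use the Gram–Schmidt basis of the accepted vectors, and divide coordinate $i$ by the distance at which the $i$th vector was accepted. By the greedy rule, all coordinates of all available vectors are now at most one in absolute value. The matrix $A=\sum vv^\top$, summed over accepted vectors, has determinant one in these coordinates.

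In phase two, propose an available $v$ with $v^\top A^{-1}v>2d$, and update $A$ on each acceptance. Stop when there is none. After $j$ acceptances,
$$(1+2d)^j\le\det A\le(\operatorname{tr}A/r)^r\le(r+j)^r.$$
This is impossible for $j=r$. So at most $2d$ vectors are accepted overall, all owned outside $U$. At termination, Cauchy–Schwarz gives, for every available $v$,
$$(v^\top\xi)^2\le2d\sum_{v'\text{ accepted}}(v'^\top\xi)^2\le4d^2.$$

The output is determined by the string of answers. These strings form a prefix-free set, and each has at most $k$ positive and $2d$ negative answers. Padding them to exactly these counts keeps them distinct. Hence there are at most $\binom{2d+k}{k}$ outputs. ∎

### B. Proof of Lemma 1

Let $Q$ have type $(\theta_1,U_1)$ and $R$ have type $(\theta_2,U_2)$. Put $p_i=p_{\theta_i}$, $\xi=\theta_1-\theta_2$ and $H_S=H(Q_S,R_S)$. Write $\|\cdot\|$ for the $L_2(\pi)$ norm of a function of the seed set.

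Let $\epsilon$ be the smallest number $2^j/\sqrt T$, with $j\ge0$ an integer, that is at least $\|H_\cdot\|$. It takes $O(\log(2T))$ values, and
$$\epsilon\le2\sqrt{\|H_\cdot\|^2+1/T}.\tag{3}$$

**Gauges.** Call $g:\mathbb R^d\to[0,\infty)$ a *gauge* if it is continuous and subadditive, $g(0)=0$, and $g(t\zeta)\le g(\zeta)$ for $|t|\le1$.

For $r>0$, the ball $\{\zeta:g(\zeta)\le r,\ \max_e|x_e^\top\zeta|\le1\}$ is compact and spans $\mathbb R^d$. Choose $b_1,\dots,b_d$ in it to maximize the absolute determinant. This is a barycentric spanner [23]: by Cramer's rule, every point of the ball has coordinates in $[-1,1]$ in this basis. Moreover, every gauge $g'$ satisfies
$$g'\Big(\sum_i\alpha_ib_i\Big)\le\sum_i\lceil|\alpha_i|\rceil\,g'(b_i).\tag{4}$$

Put $\sigma_e=\min\{p_2(e),1-p_2(e)\}$ and
$$\gamma_e(\zeta)=\frac{(x_e^\top\zeta)^2}{\sigma_e+|x_e^\top\zeta|},$$
with $0/0=0$. The function $t/\sqrt{\sigma_e+t}$ is increasing, and its ratio to $t$ is nonincreasing. So $\sqrt{\gamma_e}$ is a gauge. We also have
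$$\gamma_e(\xi)/4\le h^2(p_1(e),p_2(e))\le4\gamma_e(\xi).\tag{5}$$
Indeed, with $\Delta=|x_e^\top\xi|$,
$$h^2=\frac{\Delta^2}{(\sqrt{p_1}+\sqrt{p_2})^2}+\frac{\Delta^2}{(\sqrt{1-p_1}+\sqrt{1-p_2})^2}.$$
Both denominators are at least $(\sigma_e+\Delta)/2$, and one is at most $4(\sigma_e+\Delta)$.

For $Y\subseteq\mathcal V$, define
$$g_{Y,S}(\zeta)^2=\mathbb E_{R_S}\min\Big\{1,\sum_{\text{observed edges }e\text{ of }Y}\gamma_e(\zeta)\Big\},\qquad g_Y(\zeta)=\|g_{Y,\cdot}(\zeta)\|.$$
These are gauges, by Minkowski's inequality. The quantity $g_Y^2$ is nondecreasing and subadditive in $Y$. By Lemma 2(a) and (5),
$$g_{\mathcal V\setminus(U_1\cup U_2)}(\xi)\le\sqrt{12}\,\epsilon\le4\epsilon.\tag{6}$$

We first work under Assumption H.

**Step 1: choosing a list.** Let each $u\notin U_2$ own the $d$ coordinate functionals of a spanner for the ball of $g_{\{u\}}$ with radius $4\epsilon$. Apply Lemma 5 to these users, with corrupted set $U_1\setminus U_2$, and put $L=U_2\cup L'$. Then $|L|\le2k$. The family from which $L$ comes depends only on $(R,\pi,\epsilon)$.

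By (6), all functionals owned outside $U_1$ are at most one in absolute value at $\xi$. Lemma 5 and (4) give $g_{\{u\}}(\xi)\le8d^2\epsilon$ for every $u\in U_1\setminus L$. Writing $\Psi(S)=g_{\mathcal V\setminus L,S}(\xi)$, we obtain
$$\|\Psi\|\le\sqrt{16+64kd^4}\,\epsilon\le r:=9\sqrt k\,d^2\epsilon.$$

Take a spanner $b_1,\dots,b_d$ for the ball of $g_{\mathcal V\setminus L}$ with radius $r$. By (4),
$$\Psi(S)\le r\lambda_1(S),\qquad\lambda_1(S)=\frac1r\sum_ig_{\mathcal V\setminus L,S}(b_i),\qquad\|\lambda_1\|\le d.\tag{7}$$

**Step 2: bounding the gap.** Let $\mu_i$ be the product law $p_i$ on the off-list edges. Let $\nu_1,\nu_2$ be the laws of the edges of $L$ under $Q,R$. Put $Q^{ij}=\mu_i\otimes\nu_j$, so that $R=Q^{22}$, and let
$$D(S)=\mathrm{TV}(Q^{21}_S,R_S).$$
Corruption only lowers probabilities, so $f_Q\le f_{Q^{11}}$.

The likelihood ratio of $Q^{1j}_S$ to $Q^{2j}_S$ is a product over the observed off-list edges. It is the same function $\mathrm{lr}(o)$ for $j=1,2$. Consequently,
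$$\begin{aligned}\mathrm{TV}(Q^{11}_S,Q^{21}_S)&=\mathbb E_{Q^{21}_S}(1-\mathrm{lr})_+\\&\le\mathbb E_{R_S}(1-\mathrm{lr})_++D(S)\\&=\mathrm{TV}(Q^{12}_S,R_S)+D(S).\end{aligned}$$
Lemma 2(b) and (5) bound $\mathrm{TV}(Q^{12}_S,R_S)$ by $18\Psi(S)$. Since cascade sizes lie in $[0,B]$,
$$f_Q(S)-f_R(S)\le B\big(18\Psi(S)+2D(S)\big).\tag{8}$$

**Step 3: bounding $D$ on average.** Let $P$ generate $Q$. Define $\tilde Q$ by making two replacements:

- on edges of users outside $U_1\cup L$, replace $P(e)$ by $p_2(e)$;
- on edges of $U_1\setminus L$, replace $P(e)$ by $\min\{P(e),p_2(e)\}$.

A change of the second kind occurs only if $p_2(e)<P(e)\le p_1(e)$. So every change has Hellinger size at most $h(p_1(e),p_2(e))$. Lemma 2(b), with the expectation taken under $Q$, and (1) give $H(\tilde Q_S,Q_S)\le18(\Psi(S)+H_S)$. Thus
$$\|H(\tilde Q_\cdot,R_\cdot)\|\le18r+19\epsilon.\tag{9}$$
Raising the off-list edges of $\tilde Q$ to $p_2$ yields $Q^{21}$. Lemma 4 now gives $\|D\|=O(k^2r)$.

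**Step 4: bounding $D$ at each seed set.** The lower bound in Lemma 3 implies $\|a_\cdot(F)\|\,D(F)\le\|D\|$ for every $F\subseteq L$. Its upper bound then gives, whenever $\pi(S)>0$,
$$D(S)\le\|D\|\,\lambda_2(S),\qquad\lambda_2(S)=\sum_{F\subseteq L}\frac{a_S(F)}{\|a_\cdot(F)\|},\qquad\|\lambda_2\|\le4^k.$$
Terms with zero denominator are omitted.

Combining this with (7) and (8) gives
$$f_Q(S)-f_R(S)\le B\epsilon\,\lambda_{\epsilon,L}(S),\qquad\|\lambda_{\epsilon,L}\|=O(k^{5/2}4^kd^3).$$
The function $\lambda_{\epsilon,L}$ depends on $Q$ only through $\epsilon$ and $L$. Put $\Lambda^2=4\sum_{\epsilon,L}\lambda_{\epsilon,L}^2$, summing over all possible pairs. The claim follows from (3) and $\binom{2d+k}{k}\le2^k\binom{d+k}{k}$.

**Assumption W.** Take $L=W$. By (6), we may use $r=4\epsilon$. Now $Q=Q^{11}$ and $\tilde Q=Q^{21}$, and (7), (8) and (9) remain valid.

Apply Lemma 3 to $D'(S)=H^2(Q^{21}_S,R_S)$, and put $\bar a(F)=\mathbb E_{S\sim\pi}a_S(F)$. Averaging the lower bound and using (9) gives $\bar a(F)D'(F)=O(\epsilon^2)$. Since $D'(\emptyset)=0$, for $\pi(S)>0$ we get
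$$D(S)^2\le D'(S)\le O(\epsilon^2)\sum_{F\ne\emptyset:\ \bar a(F)>0}\frac{a_S(F)}{\bar a(F)}.$$
The last sum has $\pi$-mean at most $N_W$. Hence $\|\lambda_{\epsilon,W}\|^2=O(d^2+N_W)$. Summing over $\epsilon$ finishes the proof. ∎

### C. Proof of Theorems 1 and 2

We first show that, for every positive $w$,
$$\inf J_w\le\eta B^2\Gamma+\frac1{4\eta T}.\tag{10}$$

The expression inside $J_w$ is affine in each coordinate of $P$. The maximum can therefore be restricted to the finitely many vertices of the boxes $\mathcal P_\phi$. The expression is also convex in the variables $\pi(S)$ and $\pi(S)\kappa(\phi\mid S,o)$, because $(a,b)\mapsto a\log(a/b)$ is convex.

For finitely many convex functions $F_i$ on a convex set, the minimax theorem gives $\inf\max_iF_i=\max_\rho\inf\sum_i\rho_iF_i$, where $\rho$ ranges over probability vectors. So it suffices to answer a fixed distribution $\rho$ on pairs $(\phi,P)$.

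Let $Q^\phi$ be the scenario generated by $P$ given $\phi$, and let $\bar Q$ be the average scenario. Choose $\pi$ to be the law of $S_\phi$. Choose $\kappa$ to be the posterior of $\phi$ after observing $o$ under a seed set $S\sim\pi$ drawn independently of $(\phi,P)$. These choices may have zero entries. Mixing them slightly with the uniform law and with $w$ raises the objective arbitrarily little.

The expected logarithm in the objective equals $I+\mathrm{KL}(\mathrm{law}(\phi)\,\|\,w)\ge I$, where
$$I=\mathbb E_\phi\,\mathbb E_{S\sim\pi}\mathrm{KL}(Q^\phi_S\,\|\,\bar Q_S).$$

Let $\psi$ be an independent copy of $\phi$. The expected regret term is
$$\mathbb E\big[f_{Q^\phi}(S_\phi)-f_{Q^\psi}(S_\phi)\big].$$
Apply Lemma 1 with $R=Q^\psi$, and call the resulting function $\Lambda_\psi$. Since $S_\phi$ has law $\pi$ and is independent of $\psi$, we have $\mathbb E\Lambda_\psi(S_\phi)^2\le\Gamma$. The triangle inequality through $\bar Q$ gives $\mathbb E_{\phi,\psi}\mathbb E_{S\sim\pi}H^2(Q^\phi_S,Q^\psi_S)\le4I$. By Cauchy–Schwarz, the regret term is at most
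$$B\sqrt{\Gamma(4I+1/T)}\le\eta B^2\Gamma+\frac I\eta+\frac1{4\eta T}.$$
This proves (10).

Suppose now that $\theta\in\Theta_0$. Fix a comparator $S$ and put $\phi=(\theta,U,S)$. Conditionally on the past and on $P_t$,
$$f_{P_t}(S)-\mathbb Ef_{P_t}(S_t)\le\eta B^2\Gamma+\frac1{\eta T}+\frac1\eta\mathbb E\log\frac{w_{t+1}(\phi)}{w_t(\phi)}.$$
The logarithms telescope to at most $\log|\Phi|$. With our choice of $\eta$,
$$\mathrm{Reg}(T)\le2B\sqrt{\Gamma T(1+\log|\Phi|)}.$$

For general $\theta$, replace it by a nearby $\theta_0\in\Theta_0$. Under Assumption H, also cap the corrupted probabilities at $p_{\theta_0}$. No probability moves by more than $1/(mT^2)$. Driven by common random variables, the two runs have the same live edges in all rounds, except with probability at most $1/T$. The regret against $S$ is an expected difference of total cascade sizes, so it changes by at most $2B$.

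Finally, $\log|\Phi|=O((d+k+K)\log(2nT))$ under Assumption H. The term $k$ is absent under Assumption W. Substituting $\Gamma$ and using $k^3 32^{k/2}=O(6^k)$ proves both theorems. ∎

### D. Proof of Corollary 1

Let $P\le p_\theta$ and $e=(u,v)$. The derivative $\partial f_P(S^*)/\partial P(e)$ is the expected gain from making $e$ live rather than dead.

Explore the cascade with $e$ dead. There is no gain unless $u$ is activated, which has probability at most $q_u$. The gain then consists of the users reached from $v$ outside the activated set. Their edges are unrevealed, so the conditional mean gain is at most $f_{p_\theta}(\{v\})$.

Integrating along the segment from $P_t$ to $p_\theta$ and summing over $t$ gives
$$Tf_{p_\theta}(S^*)-\sum_tf_{P_t}(S^*)\le\sum_{u\in U}\tau_uC_u.$$
The claim follows from the definition of $\mathrm{Reg}(T)$ and from $f_{P_t}(S_t)\le f_{p_\theta}(S_t)$. ∎

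### E. Proof of Theorem 3

All edges other than the relay edges have probability one. Let $z_i$ be the state of the edge of relay $i$. Put $M=\binom\ell s\ge2$ and $\epsilon=\frac14\min\{1,\sqrt{M/T}\}$.

In the null environment, the $z_i$ are independent fair bits. In environment $A$, the bits outside $A$ remain independent and fair, while
$$\Pr(z_A=a)=2^{-s}\big(1-\epsilon(-1)^{\sum_ia_i}\big).$$
Rounds are independent.

Environment $A$ can be realized in both cases.

1. Let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^d$. Give the edge of relay $i$ the feature $(e_0+e_i)/2$, and all other edges the feature $e_0$. Take $\theta=e_0+\sum_{i\in A}e_i$ and $U=A$. Honest relays then have probability $1/2$, and corrupted relays have nominal probability one.
2. Let all features and $\theta$ equal one.

In either case, the adversary draws $z_i$ for each corrupted relay in advance and applies the shift $z_i-1\le0$.

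In environment $A$, every proper subset of the bits $z_A$ is uniform. So every seed other than $v_A$ has the same observation law as under the null. For $v_A$, the KL divergence from the null law to the law in environment $A$ is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$.

The candidate $v_A$ beats every other candidate by $b\epsilon2^{-s}$. Every non-candidate has spread at most $b+1$, which is less than that of any candidate.

Let $T_A$ count the plays of $v_A$. The chain rule and Pinsker's inequality give
$$\mathbb E_AT_A\le\mathbb E_0T_A+T\epsilon\sqrt{\mathbb E_0T_A/2}.$$
The average of the right side over $A$ is at most $T/M+T\epsilon\sqrt{T/(2M)}\le3T/4$. For some $A$, the expected regret against $v_A$ is therefore at least
$$\frac{b\epsilon2^{-s}T}{4}\ge\frac B{48}\,2^{-s}\min\{T,\sqrt{MT}\}.$$
Some fixed realization of the adversary's bits gives at least this regret. ∎
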